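\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Win}{\textsc{Win}}
\newcommand{\pay}{\operatorname{pay}}

\begin{document}

\title{An Elementary Proof of the Quantum Query Advantage for Multiplayer Subtraction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Kravchenko, Khadiev, Serov and Kapralov showed that solving a multiplayer Subtraction game with $n$ stones takes $\Theta(n^2)$ classical queries to its matrix of moves, but only $\tilde{O}(n^{1.5})$ quantum queries. We give a short, self-contained proof of both bounds for every number $k\ge2$ of players.

The classical bound comes from a single game, in which every move takes one stone. The quantum bound comes from a single identity between inner products and needs no search subroutine. For error probability $\epsilon\le1/3$, it is $O(n^{1.5}\log(1/\epsilon))$ queries to the matrix, or $O(\sqrt{n|E|}\log(1/\epsilon))$ queries to adjacency lists of known lengths, where $E$ is the set of legal moves. As in the original result, only queries are counted.
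\end{abstract}

\section{Introduction}

\emph{Quantum combinatorial game theory} asks how much faster a quantum computer can find the outcome of an ordinary, classical game. \emph{Subtraction games} are its basic test case. Such a game is played on one heap of $n$ stones, and its set $E$ of legal moves is an arbitrary input, accessed by queries.

The two-player case was studied in \cite{kk2018,kks2019}. Kravchenko, Khadiev, Serov and Kapralov \cite{kksk2020} passed to $k$ players. Their main result \cite[Theorems 1 and 2]{kksk2020} is that classical algorithms need $\Omega(n^2)$ queries, while a quantum algorithm achieves error about $1/n$ with $O(\sqrt{n|E|}\log n)$ expected queries. Their lower bound estimates the sensitivity of a random losing balanced game in four cases, is written out for $k=3$, and refers to \cite{kks2019} for its last step. Their upper bound follows the dynamic programming scheme of \cite{ks2019}. In every position it runs and amplifies the D\"urr--H{\o}yer algorithm \cite{dh1996}, which rests on search with an unknown number of solutions \cite{bbht1998} and on Grover's algorithm \cite{g1996}.

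We prove both bounds without random games and without these three algorithms.

For the lower bound, we look at the game in which a player must always take exactly one stone. Offering a better move in any one position changes the outcome, because all earlier play is forced, and there are $\Omega(n^2)$ better moves to offer. The usual sensitivity argument \cite{n1991} then finishes the proof for all $k\ge2$ at once.

For the upper bound, we put a price on each answer that the classical dynamic program receives, and convert the total price into a number of quantum queries. The conversion is proved in full, but its ideas are not ours. Quantum speedups from decision trees go back to Lin and Lin \cite{ll2016}. The tree paths with weighted edges, and their use for a running minimum, come from Beigi and Taghavi \cite{bt2020}; see also \cite{cmp2022,c2025} for general weights and \cite{andor2026} for maximum finding with separately charged tests and reads. The interpolation of inner products by a small auxiliary vector is due to Belovs and Yolcu \cite{by2023,y2022}. Our part is a special case in which these ideas take only a few lines and still cover every $k$.

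The resulting algorithm differs from the one in \cite{kksk2020}. It meets the same query bound in the worst case, not just in expectation, and it needs no logarithmic factor when the error is constant. For two players, the bound $\Theta(n^{1.5})$ has already been reported in \cite[Section 10.33.19]{s2026}. We do not revisit the separate results of \cite{hyzl2020,kksk2020} on exact algorithms for restricted games.

Section~\ref{sec:defs} fixes the notation and the model. Section~\ref{sec:main} proves the classical bound and then the quantum one.

\section{Definitions}\label{sec:defs}

\subsection{Subtraction Games}

A \emph{Subtraction game} is given by bits $\Gamma_{ji}$, $0\le i<j\le n$. A heap of $j$ stones may be reduced to $i$ stones exactly when $\Gamma_{ji}=1$. We write $E$ for the set of these legal moves and $\deg j$ for the number of legal moves from position $j$.

The heap starts with $n$ stones, and $k\ge2$ players move in cyclic order. The first player who has no move gets payoff $0$. The players who follow in the cyclic order get $1,2,\ldots,k-1$, respectively. The number $k$ may depend on $n$, and all our constants are independent of $k$.

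\subsection{Winning Function}

Let $\Win(\Gamma,j)$ be the payoff, under optimal play, of the player who is to move in position $j$. A move to $i$ \emph{pays} $(\Win(\Gamma,i)-1)\bmod k$, so
\begin{equation}\label{eq:win}
\Win(\Gamma,j)=\max_{i:\,\Gamma_{ji}=1}\big((\Win(\Gamma,i)-1)\bmod k\big),
\end{equation}
where an empty maximum is $0$. The residue is taken before the maximum, as in the rules and in Algorithm~1 of \cite{kksk2020}. To \emph{solve} $\Gamma$ is to find $\Win(\Gamma)=\Win(\Gamma,n)$.

\subsection{Properties of Subtraction Games}

As in \cite{kksk2020}, a game is \emph{balanced} if each of the $k$ payoffs occurs $n/k+o(n/k)$ times among $\Win(\Gamma,1),\ldots,\Win(\Gamma,n)$. We use this notion only for $k=o(n)$.

\subsection{Computational Model}

Each position $j$ has a known number $d_j$ of \emph{cells}. A cell is either blank or holds a position $i$ with $\Gamma_{ji}=1$, and every such $i$ appears in some cell of $j$. Put $m=\sum_j d_j$. This covers both usual forms of input.
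\begin{itemize}
\item For the \emph{matrix} $\Gamma$, each entry is a cell, so $d_j=j$ and $m=n(n+1)/2$.
\item For \emph{adjacency lists}, $d_j=\deg j$ and $m=|E|$. This is the access implicit in \cite{kksk2020}, where a search among the moves from $j$ costs $O(\sqrt{\deg j})$.
\end{itemize}
A classical query reads the content $x_c$ of one cell $c$. A quantum query is the map $\ket{c}\ket{z}\mapsto\ket{c}\ket{z\oplus x_c}$, with $x_c$ written in binary. Following \cite[Section 2.4]{kksk2020}, we measure running time in queries, so unitaries that do not depend on the input are free.

\section{Balanced and General Subtraction Games}\label{sec:main}

\subsection{Classical Query Complexity}

In this subsection the input is the matrix. Let $\Gamma^\circ$ be the game whose only moves are $j\to j-1$, for $1\le j\le n$.

\begin{lemma}\label{lem:sensitive}
Let $n,k\ge2$. There are at least $n^2/16$ moves each of which, when added to $\Gamma^\circ$, changes $\Win(\Gamma^\circ)$. If $k=o(n)$, then $\Gamma^\circ$ and the games so obtained are balanced.
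\end{lemma}

\begin{proof}
We have $\Win(\Gamma^\circ,i)=(-i)\bmod k$, so a move to $i$ pays $k-1-(i\bmod k)$. Take any pair with
\begin{equation}\label{eq:pair}
0\le i<i'<n \quad\text{and}\quad i\bmod k<i'\bmod k,
\end{equation}
and add the move from $j=i'+1$ to $i$. It pays more than the old move to $i'$, so the value of $j$ changes. Each position above $j$ still has only its one-stone move, and $w\mapsto(w-1)\bmod k$ is a bijection. Hence the values of $j+1,\ldots,n$ change as well.

If $k\ge n$, all $\binom n2\ge n^2/4$ pairs $i<i'$ satisfy \eqref{eq:pair}. Otherwise put $q=\lfloor n/k\rfloor\ge1$, and take $i=ak+r$ and $i'=bk+s$ with $0\le a\le b<q$ and $0\le r<s<k$. The number of these pairs is
\[
\binom{q+1}{2}\binom k2=\frac{qk\cdot(q+1)(k-1)}{4}\ge\frac{n^2}{16},
\]
since both $qk$ and $(q+1)(k-1)$ are at least $(q+1)k/2>n/2$.

In each of these games the values run cyclically through the residues modulo $k$, with at most one break. So every payoff occurs $n/k$ times, up to an error of at most $2$.
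\qed
\end{proof}

\begin{theorem}\label{th:classical}
Let $n,k\ge2$. A deterministic or randomized algorithm that computes $\Win(\Gamma)$ from matrix queries, with error at most $1/3$ on every game, makes at least $n^2/48$ expected queries on $\Gamma^\circ$. For $k=o(n)$, this holds even if the algorithm has to be correct only on balanced games.
\end{theorem}

\begin{proof}
Add to $\Gamma^\circ$ one of the moves from Lemma~\ref{lem:sensitive}. The algorithm outputs $\Win(\Gamma^\circ)$ with probability at least $2/3$ on $\Gamma^\circ$, and at most $1/3$ on the new game. With the same random choices, the two runs coincide unless the run on $\Gamma^\circ$ queries the changed entry. So that run queries this entry with probability at least $1/3$. Now sum over the at least $n^2/16$ entries.
\qed
\end{proof}

Reading the whole matrix is enough to evaluate \eqref{eq:win}, so the classical complexity is $\Theta(n^2)$.

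\subsection{Quantum Algorithm}

We now allow an arbitrary game and either form of input. Algorithm~\ref{alg:dp} evaluates \eqref{eq:win} classically by keeping a running maximum. In it, $\pay(c)$ is $(w_i-1)\bmod k$ if cell $c$ holds $i$, and $0$ if $c$ is blank. By induction on $j$, it finds $w_j=\Win(\Gamma,j)$ however the cells are ordered.

\begin{algorithm}
\caption{Dynamic programming with a price on each answer}\label{alg:dp}
\begin{algorithmic}
\State $w_0,\ldots,w_n\gets0$
\For{$j=1\ldots n$}
  \For{$r=1\ldots d_j$}
    \State $c\gets$ the $r$-th cell of position $j$
    \If{$\pay(c)>w_j$}\Comment{``yes'' costs $\sqrt r$, ``no'' costs $1/\sqrt r$}
      \State $w_j\gets\pay(c)$\Comment{every answer costs $1$}
    \EndIf
  \EndFor
\EndFor
\State\Return $(w_0,\ldots,w_n)$
\end{algorithmic}
\end{algorithm}

The two commented lines ask questions about the input. Given the earlier answers, each question concerns only the cell $c$. So, for a fixed order of the cells, Algorithm~\ref{alg:dp} is a \emph{priced tree}. By this we mean a finite decision tree with the following two properties.
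\begin{itemize}
\item On input $x$, each inner vertex $v$ has an answer $a_v(x)\in\{0,\ldots,k-1\}$. It depends on a single cell, determined by $v$, and selects a child of $v$.
\item Each possible answer at $v$ has a positive price, and the prices of any two different answers at $v$ have product $1$.
\end{itemize}
Write $p_v(x)$ for the price of the answer $a_v(x)$. Let $P(x)$ be the total price along the path that $x$ follows, and let $\ell(x)$ be the leaf at its end.

\begin{lemma}\label{lem:price}
For every priced tree and every integer $T\ge1$, there is a quantum algorithm with $2T$ queries that, on each input $x$, outputs $\ell(x)$ with error probability at most $4P(x)/T$.
\end{lemma}

\begin{proof}
Take an orthonormal basis consisting of a start vector $s$ and vectors $\ket{v,z}$, where $v$ is a vertex and $0\le z<k$. Let $O_x$ map $\ket{v,z}$ to $\ket{v,(z+a_v(x))\bmod k}$ for inner $v$, and fix the other basis vectors. It takes two queries: read the cell, add the answer, and erase the reading. Put
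\[
t_x=\ket{\ell(x),0},\qquad u_x=\sum_v\sqrt{p_v(x)}\,\ket{v,0},
\]
where $v$ runs over the inner vertices on the path of $x$. Then $\|u_x\|^2=P(x)$, and for all inputs $x,y$,
\begin{equation}\label{eq:key}
\ip{u_x}{u_y}-\ip{O_xu_x}{O_yu_y}=1-\ip{t_x}{t_y}.
\end{equation}
Indeed, the left side is the sum of $\sqrt{p_v(x)p_v(y)}=1$ over the common vertices $v$ of the two paths at which $a_v(x)\ne a_v(y)$. There is one such vertex if $\ell(x)\ne\ell(y)$, and none otherwise.

For $\tau=0,\ldots,T$, define the (unnormalized) vectors
\[
\psi_x^\tau=\sqrt{1-\tau/T}\;s+\sqrt{\tau/T}\;t_x+u_x/\sqrt T .
\]
The three terms lie in the mutually orthogonal subspaces of the start vector, the leaves and the inner vertices. The map $O_x$ fixes the first two subspaces pointwise and preserves the third. So for $\tau<T$, identity \eqref{eq:key} gives
\[
\ip{O_x\psi_x^\tau}{O_y\psi_y^\tau}
=1-\frac{\tau+1}{T}+\frac{\tau+1}{T}\ip{t_x}{t_y}+\frac{\ip{u_x}{u_y}}{T}
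=\ip{\psi_x^{\tau+1}}{\psi_y^{\tau+1}}.
\]
In a finite-dimensional space, two families of vectors with the same inner products differ by a unitary. Hence there is a unitary $U_\tau$, independent of $x$, such that $U_\tau O_x\psi_x^\tau=\psi_x^{\tau+1}$ for all $x$.

The algorithm applies $A_x=U_{T-1}O_x\cdots U_0O_x$ to $s$ and measures. Since $A_x$ maps $\psi_x^0=s+u_x/\sqrt T$ to $\psi_x^T=t_x+u_x/\sqrt T$, the probability of an outcome other than $t_x$ is at most
\[
\|A_xs-t_x\|^2=\|u_x-A_xu_x\|^2/T\le4P(x)/T. \tag*{\qed}
\]
\end{proof}

\begin{theorem}\label{th:quantum}
Let $k\ge2$ and $0<\epsilon\le1/3$. A quantum algorithm finds all the values $\Win(\Gamma,j)$ of any $k$-player Subtraction game, with error probability at most $\epsilon$, in $O(\sqrt{nm}\log(1/\epsilon))$ queries in the worst case.

In particular, error $1/n$ takes $O(n^{1.5}\log n)$ queries to the matrix, or $O(\sqrt{n|E|}\log n)$ queries to adjacency lists of known lengths.
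\end{theorem}

\begin{proof}
If $m=0$, all values are $0$. Otherwise, order the cells of each position uniformly at random, which takes no queries. For a fixed input $x$, the pay of each cell does not depend on these orders.

The $r$-th test in a position answers ``yes'' only if the $r$-th cell pays strictly more than all the preceding ones. At most one of the first $r$ cells pays strictly more than the rest of them, so by symmetry this has probability at most $1/r$. The expected price of the $r$-th step is therefore at most $1/\sqrt r+(\sqrt r+1)/r\le3/\sqrt r$. By the Cauchy--Schwarz inequality,
\[
\mathbb{E}\,P(x)\le\sum_{j=1}^n\sum_{r=1}^{d_j}\frac{3}{\sqrt r}\le6\sum_{j=1}^n\sqrt{d_j}\le6\sqrt{nm}.
\]
Apply Lemma~\ref{lem:price} to the chosen tree with $T=\lceil72\sqrt{nm}\,\rceil$, and output the values that Algorithm~\ref{alg:dp} returns at the leaf found. The error probability is at most $4\,\mathbb{E}\,P(x)/T\le1/3$. The majority output of $O(\log(1/\epsilon))$ independent runs has error at most $\epsilon$.
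\qed
\end{proof}

\section{Conclusion}

For every number of players, solving a Subtraction game from its matrix with bounded error takes $\Theta(n^2)$ classical queries and $O(n^{1.5})$ quantum queries. The first bound is witnessed by the game of taking one stone at a time. The second is the expected price of the ordinary dynamic program.

Two matters lie outside this proof. Theorem~\ref{th:classical} is a worst-case bound and says nothing about random games. Theorem~\ref{th:quantum} counts queries and does not bound the number of gates needed for the unitaries $U_\tau$.

\end{document}
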